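# On closing the Lavrentiev gap of Physics Informed Neural Networks with exact boundary conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dirichlet conditions are often imposed on a Physics Informed Neural Network by multiplying it with a fixed function vanishing on the boundary. Gazoulis, Gkanis and Makridakis observed that on non-convex domains such $H^2$-conforming spaces suffer from a Lavrentiev gap. We ask whether better multipliers can close the gap, with the loss unchanged, and how many are needed. One multiplier, the torsion function, suffices on all convex domains and all Lipschitz polyhedra. One multiplier also suffices on all $C^1$ domains and, for the Laplacian, on all planar Lipschitz domains. On the other hand, in every dimension $d\ge2$ there is a domain on which no two multipliers suffice. The gap can nevertheless always be closed: $\binom{d+3}{2}+2$ multipliers are enough on every bounded open set, and $2d+7$ on every Lipschitz domain. The minimisers then converge strongly for all square integrable forcing terms, in both elliptic and parabolic problems.

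## 1 Introduction

### 1.1 Boundary conditions and Neural Networks

Physics Informed Neural Networks (PINNs) minimise the $L^2$ residual of a differential equation over a set of networks. Gazoulis, Gkanis and Makridakis [9] proved stability and convergence on convex domains for discrete spaces which satisfy the boundary condition exactly, assuming that these spaces approximate $H^2\cap H^1_0$. For non-convex domains they pointed out, following Tran, a Lavrentiev gap: the infimum of the loss over $H^2\cap H^1_0$ may be positive, although the solution has zero loss. In that case they use a boundary penalty.

In practice, exact boundary values are obtained by multiplying the network with a fixed function, which need not belong to $H^2$. This suggests a question.

> *Can the gap be closed by choosing the multiplier well? If one multiplier is not enough, how many are needed?*

The multipliers must be chosen before the forcing term is known. Already on a polyhedron, the singular solutions which they have to capture form an infinite-dimensional space. On a general domain there is no explicit list of singularities.

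### 1.2 Model problems

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be open and bounded, and let
$$Lv=-\operatorname{div}(A\nabla v)+cv .$$
Here $A$ is symmetric, bounded, uniformly elliptic and Lipschitz on $\mathbb R^d$, and $0\le c\in L^\infty$. Functions in $H^1_0(\Omega)$ are extended by zero. We work in the Hilbert space
$$\mathcal H=\{v\in H^1_0(\Omega):Lv\in L^2(\Omega)\},\qquad \|v\|_{\mathcal H}=\|Lv\|_{L^2(\Omega)},$$
which is $\mathcal H_{L,0}$ of [9] with an equivalent norm. We write $G=L^{-1}:L^2(\Omega)\to\mathcal H$. The solution $u=Gf$ of the Dirichlet problem minimises the loss
$$\mathcal E(v)=\int_\Omega|Lv-f|^2\,dx$$
over $\mathcal H$. The corresponding parabolic problem is considered in Section 4.

### 1.3 Discrete spaces generated by multipliers

For $N\in C^2(\mathbb R^d)$ and $v\in\mathcal H$ we have $Nv\in\mathcal H$ and
$$L(Nv)=N\,Lv-2A\nabla N\cdot\nabla v-v\operatorname{div}(A\nabla N).\tag{1}$$
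Fix *multipliers* $\Phi_1,\dots,\Phi_m\in\mathcal H$. Membership in $\mathcal H$ says that constant networks give admissible functions with finite loss.

Let $\mathcal N_\ell$ be sets of $C^2$ networks with $m$ outputs. We assume only that every smooth map is the limit, in $C^2$ on compact sets, of a sequence $N^{(\ell)}\in\mathcal N_\ell$. This holds, for example, for $\tanh$ networks with one hidden layer of width $\ell$ [18]. Set
$$V_\ell=\Big\{\sum_{j=1}^mN_j\Phi_j:\ N\in\mathcal N_\ell\Big\}.$$

**Definition 1.** Let $\mathcal M$ be the closure in $\mathcal H$ of the sums $\sum_jN_j\Phi_j$ with $N_j\in C^\infty(\mathbb R^d)$. The multipliers are *complete* if $\mathcal M=\mathcal H$.

By (1), $\mathcal M$ is invariant under multiplication by smooth functions.

### 1.4 Discrete minimisation

The infimum of $\mathcal E$ over $V_\ell$ need not be attained. We call $u_\ell\in V_\ell$ *almost minimisers* if $\mathcal E(u_\ell)-\inf_{V_\ell}\mathcal E\to0$.

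## 2 Our results

*Stability and completeness.* Every choice of multipliers gives a stable method, and its almost minimisers converge. Their limit is the solution for all $f$ exactly when the multipliers are complete (Proposition 2).

*One multiplier.* Theorem 4 shows that the torsion function $G1$ is complete on convex domains and on Lipschitz polyhedra, with flat or curved faces. It also provides a single complete multiplier on $C^1$ domains and, for the Laplacian, on all planar Lipschitz domains. No expansion in singular functions is used. On the L-shaped domain there is a multiplier in closed form (Remark 5). In contrast, smooth multipliers can fail even on convex domains (Remark 6).

*Several multipliers.* Theorem 9 gives $\binom{d+3}{2}+2$ complete multipliers on an arbitrary bounded open set, and $2d+7$ on a Lipschitz domain. These numbers do not depend on $L$, and solutions with random forcing terms work almost surely. Theorem 10 gives a domain which needs at least three. Thus, in the plane, the largest number ever needed lies between 3 and 12.

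*Scope.* We do not determine this largest number, nor whether one multiplier suffices on every Lipschitz domain when $d\ge3$. The multipliers and the integrals in the loss are taken to be exact. Errors from computing them, and the behaviour of optimisation algorithms, are not analysed.

*Previous works.* Multiplying a network by an approximate distance function is standard [13, 21]. See [20] for convex polygons and [16] for residual estimates. The closest convergence theorem known to us is that of Tepakbong, Fan, Zhou and Zhou [22]. They obtain $H^2$ rates with one smooth multiplier, on domains of class $C^{r+1,\kappa}$, $r\ge3$, with smooth data. Hu, Jin and Zhou [12] treat polygons and prismatic edges by adding known singular functions to the network, with a boundary penalty. Our results give no rates, but they keep the boundary condition exact and cover every bounded open set.

Several ideas in the proofs are borrowed. We glue local approximations as in the partition of unity method [3]. Optimal and random local spaces for that method appear in [2, 4, 7]; they are computed patch by patch, and their dimension grows with the accuracy. A fixed family of global solutions is used for upscaling in [17]. Lemma 7 adapts the determinant argument with which Li and Wang [14] count harmonic functions. Lemma 8 is a form of the Gaussian sampling bound of Halko, Martinsson and Tropp [11]. At edges and vertices we use the two-phase estimate of [1, 6, 15].

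## 3 Elliptic problems

### 3.1 Stability and convergence

**Proposition 2.** *Every sequence in $\mathcal H$ with bounded loss is bounded in $\mathcal H$ and precompact in $H^1_0(\Omega)$. Almost minimisers converge in $\mathcal H$ to the orthogonal projection $u_{\mathcal M}$ of $u$ onto $\mathcal M$. In particular, they converge to $u$ for every $f\in L^2(\Omega)$ if and only if the multipliers are complete.*

*Proof.* We have $\|v\|_{\mathcal H}\le\mathcal E(v)^{1/2}+\|f\|_{L^2}$. Precompactness follows from Rellich's theorem and $\|\nabla v\|_{L^2}^2\le C\|Lv\|_{L^2}\|v\|_{L^2}$. By (1), $V_\ell\subset\mathcal M$ and $\operatorname{dist}(u_{\mathcal M},V_\ell)\to0$. Finally,
$$\mathcal E(v)=\|v-u_{\mathcal M}\|_{\mathcal H}^2+\|u-u_{\mathcal M}\|_{\mathcal H}^2\qquad(v\in\mathcal M).\qquad\blacksquare$$

The first assertion is energy stability in the sense of [S1] and [S2] of [9]. It remains to study completeness, for which we need two tools.

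**Lemma 3.** *Suppose that $\Phi\in\mathcal M$ is positive in $\Omega$ and $L\Phi\in L^\infty(\Omega)$. Then $\mathcal M$ contains every $v\in\mathcal H$ which vanishes near $\partial\Omega$.*

*Proof.* By interior regularity $v\in H^2$, so we may assume $v\in C_c^\infty(\Omega)$. Also $\Phi\in W^{2,q}_{\rm loc}(\Omega)$ for every $q<\infty$. Hence $v/\Phi$ is a compactly supported $H^2$ function. Let $N_i$ be its mollifications. Since $\Phi$, $\nabla\Phi$ and $L\Phi$ are locally bounded, (1) gives $N_i\Phi\to v$ in $\mathcal H$. $\blacksquare$

Next, fix $\chi\in C_c^\infty((-1,1)^d)$ whose integer translates sum to one. For $0<h<1$ and $z\in h\mathbb Z^d$ put
$$\chi_z=\chi\Big(\frac{\cdot-z}{h}\Big),\qquad U_z=B(z,2\sqrt d\,h),\qquad \|v\|_z^2=\|Lv\|^2_{L^2(\Omega\cap U_z)}+h^{-4}\|v\|^2_{L^2(U_z)} .$$
Caccioppoli's inequality gives $h^{-1}\|\nabla v\|_{L^2(\operatorname{supp}\chi_z)}\le C\|v\|_z$ for $v\in\mathcal H$, without any regularity of $\partial\Omega$. By (1) and bounded overlap,
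$$\Big\|\sum_z\chi_zv_z\Big\|_{\mathcal H}^2\le C\sum_z\|v_z\|_z^2\qquad(v_z\in\mathcal H).\tag{2}$$
For a compact set $F$, let $Z_h(F)$ consist of those $z$ for which $\operatorname{supp}\chi_z$ meets $F$. Then $\sum_{z\in Z_h(F)}\chi_z=1$ near $F$.

### 3.2 Lipschitz domains

**Theorem 4 (One multiplier).** *Let $\Omega$ be a bounded connected Lipschitz domain, and let $\Phi=Gg$ with $0\le g\in L^\infty(\Omega)$, $g\ne0$. Let $\Sigma\subset\partial\Omega$ be a compact set, possibly empty, which can be covered by $O(h^{2-d})$ balls of radius $h$ as $h\to0$. Then $\Phi$ is complete in each of the following cases.*

*(a) Near every point of $\partial\Omega\setminus\Sigma$, the domain coincides with a convex domain or a $C^{1,1}$ domain.*

*(b) $\partial\Omega\setminus\Sigma$ is of class $C^1$, and $g$ has compact support in $\Omega$.*

*(c) $d=2$, $L=-\Delta$, and $g$ has compact support in $\Omega$.*

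For a polyhedron, (a) applies with $\Sigma$ the union of the closed $(d-2)$-dimensional faces.

*Proof.* By density it suffices to show that $u=Gf\in\mathcal M$ for $f\in C_c^\infty(\Omega)$. Both $u$ and $\Phi$ are continuous on $\mathbb R^d$, and $\Phi>0$ in $\Omega$. Hence $|u|\le\alpha_0\Phi$ on $\operatorname{supp}f$ for some $\alpha_0$. By the maximum principle this holds throughout $\Omega$.

*Step 1: a criterion.* Call a compact set $F\subset\partial\Omega$ *removable* if
$$\sum_{z\in Z_h(F)}\min_{\alpha\in\mathbb R}\|u-\alpha\Phi\|^2_{L^2(U_z)}=O(h^4).\tag{3}$$
The minimising $\alpha_z$ are weighted means of $u/\Phi$, so $|\alpha_z|\le\alpha_0$. For removable $F$ set
$$\theta_h=\sum_{z\in Z_h(F)}\chi_z,\qquad e_h=\sum_{z\in Z_h(F)}\chi_z(u-\alpha_z\Phi).$$
By (2) and (3), $e_h$ is bounded in $\mathcal H$. The support of $Le_h$ has measure tending to zero, so $e_h\rightharpoonup0$ in $\mathcal H$. For smooth $\zeta$,
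$$\zeta u-\zeta e_h=\zeta(1-\theta_h)u+\zeta\Big(\sum_z\alpha_z\chi_z\Big)\Phi .$$
Since $\mathcal M$ is weakly closed, we conclude that
$$\zeta(1-\theta_h)u\in\mathcal M\ \text{ for all small }h\quad\Longrightarrow\quad\zeta u\in\mathcal M.\tag{4}$$

Suppose that $\Sigma$ is removable, and that every point of $\partial\Omega\setminus\Sigma$ has a removable neighbourhood in $\partial\Omega$. Then every compact subset of $\partial\Omega\setminus\Sigma$ is removable. If $\zeta$ vanishes near $\Sigma$, apply (4) with $F=\partial\Omega\cap\operatorname{supp}\zeta$. Its hypothesis holds by Lemma 3, so $\zeta u\in\mathcal M$. This in turn verifies the hypothesis of (4) for $F=\Sigma$ and $\zeta=1$, and therefore $u\in\mathcal M$.

We now check these removability conditions.

*Step 2: the set $\Sigma$.* We use the theorem of Matevosyan and Petrosyan [15], which extends [1, 6] to variable coefficients. Let $v_\pm\ge0$ be continuous $H^1$ functions in $B(y,1)$ with
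$$v_+v_-=0,\qquad \operatorname{div}(A\nabla v_\pm)\ge-M,\qquad \|v_\pm\|_{L^2}\le M.$$
Then there are $C$ and $r_0>0$, depending only on $d$, $M$ and the ellipticity and Lipschitz bounds of $A$, such that
$$\int_{B(y,r)}\frac{|\nabla v_+|^2}{|x-y|^{d-2}}\,dx\int_{B(y,r)}\frac{|\nabla v_-|^2}{|x-y|^{d-2}}\,dx\le Cr^4\qquad(r\le r_0).\tag{5}$$

Let $y\in\Sigma$. By continuity we may choose $\alpha\in[-\alpha_0,\alpha_0]$ so that the positive and negative parts $v_\pm$ of $v=u-\alpha\Phi$ have equal norms in $L^2(B(y,r))$. The function $\operatorname{div}(A\nabla v)$ is bounded in $\Omega$, uniformly in $\alpha$. Test the equation with $\varphi\min(v_\pm/\epsilon,1)$, where $0\le\varphi\in C_c^\infty(\mathbb R^d)$, and let $\epsilon\to0$. This gives $\operatorname{div}(A\nabla v_\pm)\ge-M$ in $\mathbb R^d$, so (5) applies.

Both $v_\pm$ vanish on an exterior cone at $y$. Poincaré's inequality therefore yields
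$$\|v_\pm\|^2_{L^2(B(y,r))}\le Cr^d\int_{B(y,r)}\frac{|\nabla v_\pm|^2}{|x-y|^{d-2}}\,dx .$$
The two left-hand sides are equal, so (5) gives $\|v\|^2_{L^2(B(y,r))}\le Cr^{d+2}$. Take $r=3\sqrt d\,h$. Since $Z_h(\Sigma)$ has $O(h^{2-d})$ elements, $\Sigma$ is removable.

For the remaining steps, write $\Omega=\{x_d>\varphi(x')\}$ near a boundary point $y_0$, and let $F$ be a small closed neighbourhood of $y_0$ in $\partial\Omega$. With $\rho=Ch$ and $C$ large, the sets
$$Q_z=\{|x'-z'|<\rho,\ 0<x_d-\varphi(x')<\rho\},\qquad z\in Z_h(F),$$
contain $\Omega\cap U_z$ and have bounded overlap. They are uniformly bi-Lipschitz images of cylinders.

*Step 3: case (a).* Here $u$ and $\Phi$ are in $H^2$ up to the boundary near $y_0$ [10]. Choose $\alpha\in[-\alpha_0,\alpha_0]$ so that $v=u-\alpha\Phi$ has mean zero on $Q_z$. Let $b$ be the mean of $\partial_dv$ on $Q_z$. Integrating in $x_d$ from the boundary, and applying Poincaré's inequality to $\partial_dv$, we get
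$$\|v-b\,(x_d-\varphi(x'))\|_{L^2(Q_z)}\le Ch^2\|D^2v\|_{L^2(Q_z)} .$$
Since $v$ has mean zero, $|b|h^{1+d/2}$ obeys the same bound, and hence so does $\|v\|_{L^2(Q_z)}$. Squaring and summing gives (3).

*Step 4: case (b).* We claim that there is $\vartheta\in(0,1/2)$ such that, for $y\in F$, small $r$ and $v\in\operatorname{span}\{u,\Phi\}$,
$$\min_\alpha\sup_{B(y,\vartheta r)}|v-\alpha\Phi|\le\vartheta^{3/2}\sup_{B(y,r)}|v|.\tag{6}$$
Suppose that this fails along $y_i$, $v_i$ and $r_i\to0$. Rescale $B(y_i,r_i)$ to the unit ball, rotate the inner normal to $e_d$, and normalise $\sup|v_i|=1$.

By the boundary Hölder estimate, a subsequence converges locally uniformly. The limit solves a homogeneous constant-coefficient equation in the upper half-ball and vanishes in the lower one. On $B(0,1/2)$ it therefore differs from a multiple of $x_d^+$ by at most $C_0|x|^2$, where $C_0$ depends only on $d$ and the ellipticity.

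Now divide the rescalings of $\Phi$ by their values at $e_d$. They are locally bounded on $\mathbb R^d$, by Harnack's inequality and the Carleson estimate [5]. A subsequence converges locally uniformly to a positive solution in the half-space with zero boundary values, which must be $x_d^+$. This is a contradiction if $C_0\vartheta^2<\vartheta^{3/2}$.

Iterating (6) gives $\min_\alpha\sup_{B(y,r)}|u-\alpha\Phi|\le Cr^{3/2}$. The sum in (3) then has $O(h^{1-d})$ terms of size $O(h^{d+3})$.

*Step 5: case (c).* Let $D$ be the part of $\Omega$ in a small coordinate rectangle about $y_0$, so that $u$ and $\Phi$ are harmonic in $D$. Let $\psi$ map the Jordan domain $D$ conformally onto the unit disc. By Schwarz reflection and Hopf's lemma, $(u/\Phi)\circ\psi^{-1}$ is smooth near $\psi(y_0)$. For $\phi=\psi^{-1}$, Koebe's estimates give
$$\operatorname{dist}(\phi(w),\partial D)\le(1-|w|^2)|\phi'(w)|\le C|\phi'(w)|^2 .$$
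Hence $|\nabla(u/\Phi)|\le C|\psi'|\le C\operatorname{dist}(\cdot,\partial\Omega)^{-1/2}$ near $y_0$, and $u/\Phi$ has oscillation $O(h^{1/2})$ on each $Q_z$. The sum in (3) is thus at most $Ch\int_S\Phi^2$, where $S=\bigcup_zQ_z$.

We bound this integral by a translation argument, as in [19]. Let $\Psi=\zeta\Phi$, where $\zeta$ is a cut-off supported in the rectangle and equal to one near $F$. The translate $\Psi_\rho=\Psi(\cdot-\rho e_2)$ belongs to $H^1_0(\Omega)$, vanishes on $S$, and has the same Dirichlet integral as $\Psi$. Therefore
$$\int_S|\nabla\Phi|^2\le\|\nabla(\Psi-\Psi_\rho)\|_{L^2}^2=2\int_\Omega(-\Delta\Psi)(\Psi-\Psi_\rho)\le C\rho .$$
Integrating in $x_2$ gives $\int_S\Phi^2\le Ch^3$, and (3) follows. $\blacksquare$

**Remark 5 (The L-shaped domain).** On $\Omega=(-1,1)^2\setminus([0,1)\times(-1,0])$ take, in polar coordinates,
$$\Phi=(1-x^2)(1-y^2)\,r^{2/3}\sin\tfrac{2\theta}3 .$$
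A direct computation gives
$$-\Delta\Phi=r^{2/3}\sin\tfrac{2\theta}3\,\Big[\tfrac{10}3(2-x^2-y^2)-\tfrac83(x^2-y^2)\cos\tfrac{2\theta}3\Big].$$
This is bounded, and it is non-negative because $|x^2-y^2|\le2-x^2-y^2$. So for $L=-\Delta$ the ansatz $N\Phi$ converges for every $f\in L^2(\Omega)$.

**Remark 6 (Smooth multipliers).** Let $\Omega$ be a planar convex domain whose corners are dense in its boundary. A function $\Phi\in C^2(\mathbb R^2)$ vanishing on $\partial\Omega$ has zero gradient at every corner, hence on all of $\partial\Omega$. Thus $\int_\Omega\Delta(N\Phi)=0$ for every $N$. For $L=-\Delta$, $f=1$ and any number of such multipliers, Proposition 2 shows that almost minimisers converge to zero. Costabel [8] uses the same mechanism on a $C^1$ domain.

### 3.3 Arbitrary open sets

The main point is that every sufficiently large space of solutions contains one which is small near a given point, whatever the boundary looks like there. Let $0=k_1\le k_2\le\cdots$ be the degrees of the spherical harmonics on $\mathbb S^{d-1}$, repeated according to multiplicity.

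**Lemma 7.** *Let $t\in\{0,1\}$, $p\ge1$ and*
$$\gamma<\bar\gamma:=\frac1p\sum_{i=1}^p\min(k_i,t+2).$$
*Let $y\in\mathbb R^d$, and let $E$ be a $p$-dimensional Hilbert space of functions satisfying $|f(x)|\le\|f\|_E|x-y|^t$ in $\Omega$. For every $0<r\le1$ there is $f\in E$ with $\|f\|_E=1$ and*
$$\|Gf\|_{L^2(B(y,r))}\le Cr^{\gamma+d/2}.$$
*The constant is independent of $y$, $E$ and $r$.*

*Proof.* After an affine change of variables, which affects only the constants, we have $y=0$ and $|A(x)-I|\le C|x|$. It suffices to consider $r$ below a fixed small $r_0$. Fix a small $\eta\in(0,1)$, and put $\nu=(d-2)/2$ and $\sigma=t+2-\eta$.

For $v=Gf$, define functions on the unit sphere by
$$a(\theta)=v(r\theta),\qquad b(\theta)=r\,(A\nabla v)(r\theta)\cdot\theta .$$
Unmarked norms and inner products are those of $L^2(\mathbb S^{d-1})$, and $\nabla_S$ is the spherical gradient. Set
$$D=r^{2-d}\int_{B(0,r)}A\nabla v\cdot\nabla v,\qquad P=r^2\int_{\mathbb S^{d-1}}(A\nabla v\cdot\nabla v)(r\theta)\,d\theta,$$
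$$J=D+(\nu+\eta)\|a\|^2+r^{2\sigma}\|f\|_E^2 .$$
Then $J(r)$ is a positive definite quadratic form on $E$, locally absolutely continuous in $r>0$. Friedrichs' inequality gives
$$\|v\|^2_{L^2(B(0,r))}\le Cr^dJ.\tag{7}$$

*A differential inequality.* The product of $v$ with a radial cut-off belongs to $H^1_0(\Omega)$. Testing the equation with such products shows, for almost every $r$, that
$$D-\langle a,b\rangle=r^{2-d}\int_{B(0,r)}(f-cv)v=O(r^\eta J),\tag{8}$$
where the last bound uses (7). Since $E$ is finite-dimensional, the exceptional set of radii can be chosen independent of $f$. Differentiating,
$$rJ'=-2\nu D+P+2(\nu+\eta)\langle a,r\partial_ra\rangle+2\sigma r^{2\sigma}\|f\|_E^2 .$$
We have $\|r\partial_ra-b\|\le CrP^{1/2}$ and $\|b\|^2+\|\nabla_Sa\|^2\le(1+Cr)P$. Together with (8), these give
$$rJ'\ge(1-Cr)\big(\|b\|^2+\|\nabla_Sa\|^2\big)+2\sigma r^{2\sigma}\|f\|_E^2-Cr^\eta J.\tag{9}$$

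Let $\Lambda$ be the operator which multiplies spherical harmonics of degree $k$ by $\min(k,\sigma)$. Put $\lambda(f)=\langle\Lambda a,a\rangle/\|a\|^2$, with $\lambda(f)=\sigma$ if $a=0$, and let $\mu=(\lambda(f)-2\eta)_+$. The eigenvalues of the spherical Laplacian are $k(k+2\nu)$. Jensen's inequality therefore gives
$$\|\nabla_Sa\|^2\ge\lambda(\lambda+2\nu)\|a\|^2\ge\mu(\mu+2\nu+2\eta)\|a\|^2 .$$
Consequently,
$$\|b\|^2+\|\nabla_Sa\|^2\ge2\mu\big(\langle a,b\rangle+(\nu+\eta)\|a\|^2\big).$$
Insert this in (9), and use (8) and $\mu\le\sigma$. We obtain
$$rJ'(f)\ge\big(2\lambda(f)-4\eta-Cr^\eta\big)J(f).\tag{10}$$

*The determinant.* At a given radius, choose a basis $f_1,\dots,f_p$ of $E$ which is orthonormal for $J$ and orthogonal for the form $\|a\|^2$. Apply Ky Fan's minimum principle to the non-zero traces $a$. Each zero trace contributes $\sigma$, so
$$\sum_i\lambda(f_i)\ge\sum_{i=1}^p\min(k_i,\sigma)\ge p(\bar\gamma-\eta).$$
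Take determinants relative to the inner product of $E$. By (10),
$$r(\log\det J)'=\sum_irJ'(f_i)\ge2p(\bar\gamma-3\eta)-Cr^\eta .$$
The energy and trace estimates bound $J(r_0)$ uniformly. Integrating from $r$ to $r_0$ gives $\det J(r)\le Cr^{2p(\bar\gamma-3\eta)}$. So the least eigenvalue of $J(r)$ is at most $Cr^{2(\bar\gamma-3\eta)}$. Choose $3\eta\le\bar\gamma-\gamma$ and apply (7). $\blacksquare$

The small solution in Lemma 7 depends on the point and on the radius. The next lemma, cf. [11], lets one global family serve at all points and radii.

**Lemma 8.** *Let $\zeta_0,\dots,\zeta_{k+2}$ be independent copies of a centred Gaussian vector in a separable Hilbert space. For every fixed subspace $Y$ of dimension at most $k$,*
$$\mathbb E\operatorname{dist}\big(\zeta_0,\operatorname{span}\{\zeta_1,\dots,\zeta_{k+2}\}\big)^2\le(k+1)\,\mathbb E\operatorname{dist}(\zeta_0,Y)^2 .$$

*Proof.* Separate the first $k$ principal components:
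$$\zeta_j=\sum_{i\le k}\sqrt{\lambda_i}\,\xi_{ij}e_i+\rho_j .$$
The $\xi_{ij}$ are standard normal, the $\rho_j$ are centred, and all are independent. By optimality of principal components, $\tau:=\mathbb E\|\rho_j\|^2\le\mathbb E\operatorname{dist}(\zeta_0,Y)^2$.

Let $\Xi=(\xi_{ij})_{i\le k,\,1\le j\le k+2}$ and $\alpha=\Xi^T(\Xi\Xi^T)^{-1}(\xi_{i0})_{i\le k}$. Then
$$\zeta_0-\sum_{j\ge1}\alpha_j\zeta_j=\rho_0-\sum_{j\ge1}\alpha_j\rho_j,$$
and this vector has mean square $\tau(1+\mathbb E|\alpha|^2)$. The formula for the mean of an inverse Wishart matrix gives $\mathbb E|\alpha|^2=\mathbb E\operatorname{tr}(\Xi\Xi^T)^{-1}=k$. $\blacksquare$

Let $X=H^{d+1}(\mathbb R^d)$, which embeds in $W^{1,\infty}(\mathbb R^d)$. Let $g_0,g_1,\dots$ be independent samples of a centred Gaussian measure on $X$ with full support. An example is $\sum_i2^{-i}\xi_if_i$, with $(f_i)$ an orthonormal basis and $\xi_i$ independent standard normal variables.

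**Theorem 9 (Finitely many multipliers).** *Let $\Omega\subset\mathbb R^d$ be any bounded open set.*

*(i) For $m=\binom{d+3}2+2$, the multipliers $Gg_1,\dots,Gg_m$ are almost surely complete.*

*(ii) Suppose that $\partial\Omega$ can be covered by $O(h^{1-d})$ balls of radius $h$, as is the case for Lipschitz domains. Then the $2d+7$ multipliers $G1,Gg_1,\dots,Gg_{2d+6}$ are almost surely complete.*

*Proof.* For $z\in h\mathbb Z^d$ consider the compact operator
$$T_z:X\to L^2(\Omega\cap U_z)\times L^2(U_z),\qquad T_zf=(f,h^{-2}Gf),$$
so that $\|T_zf\|=\|Gf\|_z$. We estimate its singular values $s_1\ge s_2\ge\cdots$ by the max–min principle.

In case (i) take $t=1$ and $k=p=\binom{d+3}2$. There is one spherical harmonic of degree zero, there are $d$ of degree one, and $d(d+3)/2$ of degree at most two. Hence
$$\sum_{i\le p}\big(\min(k_i,3)-2\big)=-2-d+p-\tfrac{d(d+3)}2=1,$$
and Lemma 7 holds with some $\gamma\in(2,3)$. Every $(k+1)$-dimensional subspace of $X$ contains a $p$-dimensional subspace on which $f(z)=0$, and there $|f(x)|\le C\|f\|_X|x-z|$.

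In case (ii) take $t=0$, $p=2d+5$ and $k=p-1$. Then $\bar\gamma=(3d+8)/(2d+5)>3/2$, and Lemma 7 holds with some $\gamma\in(3/2,2)$.

In both cases there are $k+2$ random multipliers, and Lemma 7 gives
$$s_{k+1}(T_z)\le C\big(h^{t+d/2}+h^{\gamma-2+d/2}\big)\le Ch^{\gamma-2+d/2}.$$
Apply Lemma 8 to $\zeta_j=T_zg_j$, with $Y$ spanned by the first $k$ left singular vectors of $T_z$. Since $\mathbb E\|g_0\|_X^2<\infty$, we obtain random coefficients $\alpha_{zj}$ such that
$$v_z=Gg_0-\sum_{j=1}^{k+2}\alpha_{zj}Gg_j\qquad\text{satisfies}\qquad\mathbb E\|v_z\|_z^2\le Ch^{2\gamma-4+d}.$$

Let $Z=Z_h(\overline\Omega)$ in case (i) and $Z=Z_h(\partial\Omega)$ in case (ii). Then
$$Gg_0-\sum_{z\in Z}\chi_zv_z=\Big(1-\sum_{z\in Z}\chi_z\Big)Gg_0+\sum_j\Big(\sum_{z\in Z}\alpha_{zj}\chi_z\Big)Gg_j$$
belongs to $\mathcal M$. Indeed, the first term on the right is zero in case (i), and is covered by Lemma 3 in case (ii). By (2),
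$$\mathbb E\operatorname{dist}(Gg_0,\mathcal M)^2\le C\,(\#Z)\,h^{2\gamma-4+d}.$$
The right-hand side is $O(h^{2\gamma-4})$ in case (i) and $O(h^{2\gamma-3})$ in case (ii). Both tend to zero, so $Gg_0\in\mathcal M$ almost surely.

By Fubini's theorem, for almost every choice of multipliers the closed subspace $\{f\in X:Gf\in\mathcal M\}$ has full measure. It therefore equals $X$. Restrictions of elements of $X$ are dense in $L^2(\Omega)$, so $\mathcal M=\mathcal H$. $\blacksquare$

### 3.4 A domain which needs three multipliers

On a sufficiently thin Cantor set of positive capacity in the plane, a solution has three independent boundary data: a charge density and the two components of a renormalised gradient. Multiplication by a network scales all three by the same factor. This is the obstruction behind the next result.

**Theorem 10.** *For every $d\ge2$ there is a bounded connected open set in $\mathbb R^d$ on which, for $L=-\Delta$, no two multipliers are complete.*

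*Proof.* Let first $d=2$. We construct a domain, a non-zero measure $\mu$ on its boundary, and a bounded linear map $\mathcal T:\mathcal H\to L^1(\mu;\mathbb R^3)$ with two properties:

- **(T1)** $\mathcal T(Nv)=N\,\mathcal Tv$ for every smooth $N$.
- **(T2)** Three elements of $\mathcal H$ have images which are linearly independent at $\mu$-almost every point.

This suffices. If $\Phi_1,\Phi_2$ were complete, then by (T1) every $\mathcal Tv$ would lie almost everywhere in the span of $\mathcal T\Phi_1$ and $\mathcal T\Phi_2$, contrary to (T2).

*Step 1: the domain.* Put
$$\kappa_k=(k+k_0)^{-2},\qquad R_0=1,\qquad R_{k+1}=R_ke^{-1/\kappa_k}.$$
We take $k_0$ large, so that $\varepsilon=\sum_k\kappa_k$ is small. Constants in Steps 1–3 are independent of $k_0$.

For words $I\in\{+,-\}^k$ define centres by $x_\emptyset=0$ and $x_{I\pm}=x_I\pm2R_{k+1}e_1$, and let $D_I=B(x_I,R_k)$. Set
$$K=\bigcap_k\bigcup_{|I|=k}\overline{D_I},\qquad K_I=K\cap D_I,\qquad\Omega=B(0,2)\setminus K .$$
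Then $K_I\subset B(x_I,3R_{k+1})$, and the doubled disc $2D_I$ contains no other points of $K$. Since $\log(1/R_k)$ grows polynomially, the measure giving mass $2^{-k}$ to each $K_I$ has finite logarithmic energy. Thus every $K_I$ has positive capacity.

For a disc $D\subset B(0,2)$, let $\mathcal Z(D)$ consist of the bounded functions $v$ which are harmonic in $D\setminus K$ and satisfy $\zeta v\in H^1_0(\Omega)$ for all $\zeta\in C_c^\infty(D)$. Let $u_0,u_1,u_2\in\mathcal Z(B(0,2))$ have boundary values $1,x_1,x_2$ on $|x|=2$.

Write $\mu_v=\Delta v/2\pi$, and let $\mu=\mu_{u_0}$. A non-negative $v\in\mathcal Z(D)$ is subharmonic, so $\mu_v$ is a positive measure on $K$. By the maximum principle, any $v\in\mathcal Z(D)$ is bounded in modulus by a multiple of $u_0$ near each point of $K\cap D$. Hence $\mu_v$ has a locally bounded density with respect to $\mu$. Moreover $\mu\ne0$, because $K$ has positive capacity.

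We shall use the bound
$$|\mu_v|(K_I)\le C\kappa_k\sup_{D_I}|v|,\qquad v\in\mathcal Z(D_I),\ |I|=k.\tag{11}$$
To prove it, compare $\pm v$ with a multiple of the function $e\in\mathcal Z(D_I)$ equal to one on $\partial D_I$. The mean of $e$ on $|x-x_I|=3R_{k+1}$ is $1-\mu_e(K_I)(\kappa_k^{-1}-\log3)$, and this is non-negative.

On discs about $x_I$ which meet $K$ exactly in $K_I$, decompose
$$v=H+\int_{K_I}\log\frac{|\cdot-\xi|}{2R_k}\,d\mu_v(\xi),\tag{12}$$
where $H$ is harmonic in the whole disc. Define $\nabla_Iv=\nabla H(x_I)$.

*Step 2: the function $u_0$.* Fix $I$ with $|I|=k$, and put
$$r=R_{k+1},\qquad B_I=B(x_I,4r),\qquad W_I=\overline{B_I}\setminus(D_{I+}\cup D_{I-}),\qquad\phi_I=\sup_{B_I}u_0 .$$
Applying (11) to the two children $I\pm$ gives $\mu(K_I)\le C\kappa_k\phi_I$.

Use (12) for $u_0$ in $D_I$. The integral is non-positive, so $H\ge0$. Distances between $W_I$ and $K_I$ are comparable to $r$, so $H\le C\phi_I$ on $W_I$. Harnack's inequality gives $|\nabla H|\le C\phi_I/R_k$ in $B_I$. The integral has oscillation $O(\kappa_k\phi_I)$ on $W_I$, and $r/R_k\le\kappa_k$. It follows that
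$$u_0=\phi_I\big(1+O(\kappa_k)\big)\ \text{ on }W_I,\qquad|\nabla_{I\pm}u_0|\le C\kappa_k\phi_I/r.\tag{13}$$
For the second bound, note that the harmonic part for one child is, up to a constant, $H$ plus the potential of the other child.

The sets $D_{I\pm}\setminus K$ are translates of each other. By (13) and the maximum principle, $u_0$ agrees with its translate there up to a factor $1+O(\kappa_k)$. Hence $\mu(K_{I+})=(1+O(\kappa_k))\mu(K_{I-})$, and
$$\mu(K_I)\asymp2^{-k}\mu(K).\tag{14}$$
The subharmonic representative of $u_0$ vanishes quasi-everywhere on $K$, hence at some $\xi\in K_I$. By Jensen's formula, its mean on $\partial B(\xi,R_k)$ is
$$\int_0^{R_k}\mu(B(\xi,s))\frac{ds}s\le C\sum_{j\ge k}2^{-j}\kappa_j^{-1}.$$
Subharmonicity now gives
$$u_0\le C2^{-k}\kappa_k^{-1}\quad\text{on }\tfrac12D_I.\tag{15}$$

*Step 3: the renormalised gradient.* Let $8r\le s\le R_k$ and $v\in\mathcal Z(B(x_I,s))$. Remove the total charge of $v$ on $K_I$ by setting
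$$v_I=v-\frac{\mu_v(K_I)}{\mu(K_I)}u_0,\qquad p_I=\nabla_Iv_I,\qquad M=\frac1s\sup_{B(x_I,s)}|v_I| .$$
We write $M_I$ for $M$ when $s=R_k$. By Harnack's inequality, $u_0$ is comparable to a constant on $\partial B(x_I,s)$. Comparing $v$ with a multiple of $u_0$ therefore shows that
$$M\le\frac Cs\sup_{B(x_I,s)}|v|.\tag{16}$$
We claim that, for each child $J=I\pm$,
$$|p_I|\le CM,\qquad M_J\le C\Big(|p_I|+\frac rsM\Big),\qquad|p_J-p_I|\le C\Big(\kappa_k+\frac rs\Big)M.\tag{17}$$

Let $\Theta=\sup_{B_I}|v_I|\le Ms$. The measure $\mu_{v_I}$ has total mass zero on $K_I$, and variation at most $C\kappa_k\Theta$ by (11) for the children. So in the decomposition (12) of $v_I$, the integral is $O(\kappa_k\Theta)$ outside $B_I$. Thus $|H|\le CMs$ in $B(x_I,s)$. This gives $|p_I|\le CM$, and $|\nabla H-p_I|\le CMr/s$ in $B_I$.

The function $v_I$ has a zero on $\partial B_I$. Otherwise $v_I$ or $-v_I$ would dominate a positive multiple of $u_0$ in $B_I$, and the total charge could not vanish. Hence $\Theta$ is at most the oscillation of $v_I$ on $\partial B_I$, that is,
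$$\Theta\le Cr\Big(|p_I|+\frac rsM\Big)+C\kappa_k\Theta .$$
The last term can be absorbed. In particular $\Theta\le CMr$.

Next, $v_J=v_I-\alpha u_0$, where $|\alpha|\le2\Theta/\phi_I$ by (13) and comparison in $D_J$. Thus $M_J\le3\Theta/r$, which is the second bound in (17). The third follows from (13) and
$$p_J=\nabla H(x_J)+O(\kappa_k\Theta/r)-\alpha\nabla_Ju_0 ,$$
where the middle term is the gradient of the potential of the other child.

Now iterate (17) with $s=R_k$, so that $r/s\le\kappa_k$. Let $C_1\ge1$ be the constant in these inequalities, and suppose $4C_1^2\varepsilon\le1$. Induction gives $|p_J|\le2C_1M_I$ and $M_J\le4C_1^2M_I$ for all descendants $J$ of $I$. The increments of $p_J$ are therefore summable. As $D_J$ shrinks to $\xi\in K_I$, they give a limit $X_v(\xi)$ with
$$|X_v(\xi)-p_I|\le C\varepsilon M_I.\tag{18}$$
This limit is linear in $v$ and depends only on the germ of $v$ at $\xi$. Clearly $X_{u_0}=0$.

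By (11), the integral in (12) for $u_0,u_1,u_2$ and $I=\emptyset$ is $O(\kappa_0)$ on $|x|=2$. So $\nabla_\emptyset u_0=O(\kappa_0)$ and $\nabla_\emptyset u_i=e_i+O(\kappa_0)$ for $i=1,2$. Since $|u_i|\le2u_0$, (18) yields
$$X_{u_i}=e_i+O(\varepsilon)\quad\text{on }K,\qquad i=1,2.\tag{19}$$
Fix $k_0$ so large that these two vectors are independent everywhere on $K$.

Finally, every $\rho\le1$ admits $k$ and $s\in[8R_{k+1},R_k]$ with $\rho/16\le s\le\rho/2$. Using (16), one step of (17), and then (18), we obtain
$$|X_v(\xi)|\le\frac C\rho\sup_{B(\xi,\rho)}|v|,\qquad \xi\in K,\ v\in\mathcal Z(B(\xi,\rho)).\tag{20}$$

*Step 4: the map $\mathcal T$.* Consider the dense subspace of $\mathcal H$ consisting of $v=Gf$ with $f=0$ near $K$. On it define
$$\mathcal Tv=\Big(\frac{d\mu_v}{d\mu},\,X_v\Big).$$
The Green function of $\Omega$ is at most $(2\pi)^{-1}\log(4/|x-y|)$. By (11), the first component thus has $L^1(\mu)$ norm at most $C\|v\|_{L^\infty}\le C\|f\|_{L^2}$.

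For the second component, split $f$ over dyadic annuli about $\xi$ and apply (20) to each piece. This gives
$$|X_v(\xi)|\le C\int_\Omega|f(y)|\,q(y-\xi)\,dy,\qquad q(y)=\frac{\log(8/|y|)}{|y|}.$$
By (14),
$$\|q*\mu\|^2_{L^2(\Omega)}\le C\iint\log^3\frac8{|\xi-\xi'|}\,d\mu(\xi)\,d\mu(\xi')\le C\sum_k2^{-k}\log^3\frac8{R_{k+1}}<\infty .$$
Hence $\mathcal T$ extends to a bounded map from $\mathcal H$ to $L^1(\mu;\mathbb R^3)$. Property (T2) follows from $\mathcal Tu_0=(1,0,0)$ and (19), after cutting off $u_0,u_1,u_2$ near $|x|=2$.

It suffices to prove (T1) on the dense subspace. There it is immediate if $N$ is locally constant near $K$. For general $N$, choose standard cut-offs $\zeta_I$ supported in $\frac12D_I$ and equal to one on $\frac14D_I$, and put
$$N_k=N-\sum_{|I|=k}\zeta_I\,\big(N-N(x_I)\big).$$
Then $N_k$ is locally constant near $K$, and $N_k\to N$ uniformly. Also $|\nabla(N-N_k)|\le C$ and $|\Delta(N-N_k)|\le C/R_k$. Since $|v|\le Cu_0$ near $K$, (1) and (15) give, for large $k$,
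$$\|(N-N_k)v\|^2_{\mathcal H}\le C\sum_{|I|=k}\int_{D_I}|\nabla v|^2+C\,2^{-k}\kappa_k^{-2}\longrightarrow0 .$$
Passing to the limit in $\mathcal T(N_kv)=N_k\mathcal Tv$ proves (T1).

*Step 5: $d>2$.* Take $\Omega\times Q$ with $Q=(0,1)^{d-2}$. Expansion in product eigenfunctions shows that $\mathcal H(\Omega\times Q)$ embeds continuously in $L^2(Q;\mathcal H(\Omega))$. Apply $\mathcal T$ on each slice, using the product of $\mu$ and Lebesgue measure. Then (T1) persists. So does (T2), for the three functions above multiplied by the first Dirichlet eigenfunction of $Q$. $\blacksquare$

## 4 Parabolic problems

The same spatial multipliers serve for
$$u_t+Lu=f,\qquad u(0)=u^0,$$
with zero Dirichlet data, $f\in L^2(\Omega\times(0,T))$ and $u^0\in H^1_0(\Omega)$. The solution belongs to $W=H^1(0,T;L^2(\Omega))\cap L^2(0,T;\mathcal H)$. As in [9], the loss is
$$\mathcal G(v)=\int_0^T\|v_t+Lv-f\|^2_{L^2(\Omega)}\,dt+|v(0)-u^0|^2_{H^1(\Omega)} .$$
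Let $W_\ell$ consist of the functions $\sum_jN_j(x,t)\Phi_j(x)$, where the networks have the approximation property of Section 1.3 in $d+1$ variables.

**Theorem 11.** *Let $\Omega$ be any bounded open set, and let the multipliers be complete. Then almost minimisers of $\mathcal G$ over $W_\ell$ converge to $u$ in $W$ and in $C([0,T];H^1_0(\Omega))$.*

*Proof.* The space $W$ embeds continuously in $C([0,T];H^1_0(\Omega))$. For $e\in W$, with all norms in $L^2(\Omega)$,
$$\int_0^T\|e_t+Le\|^2dt+\|L^{1/2}e(0)\|^2=\int_0^T\big(\|e_t\|^2+\|Le\|^2\big)dt+\|L^{1/2}e(T)\|^2 .$$
Taking $e=v-u$ shows that $\mathcal G(v)$ is comparable to $\|v-u\|_W^2$.

Finite sums $\sum_ia_i(t)w_i(x)$, with $a_i$ smooth and $w_i$ eigenfunctions of $L$, are dense in $W$. By completeness, each $w_i$ is a limit in $\mathcal H$ of sums $\sum_jN_j\Phi_j$ with smooth $N_j$. Approximating the resulting smooth functions of $(x,t)$ by networks, and using (1), gives $\operatorname{dist}_W(u,W_\ell)\to0$. Hence $\inf_{W_\ell}\mathcal G\to0$, and the conclusion follows. $\blacksquare$
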